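# Sharp Conditions for Consistency of Least Squares after Outlier Removal

Claude

*Autonomous unpublished manuscript*

**Abstract**

The 1-step Huber-skip estimator removes observations with large least squares residuals and refits the model. We ask when it inherits the consistency of least squares. The model has an intercept and $d$ further regressors. The errors are i.i.d. with mean zero, finite variance and a continuous distribution that has zero in its support. Let $\lambda_n\to\infty$ and $\Lambda_n$ be the extreme eigenvalues of the Gram matrix, and let $\gamma$ be the gauge, the rate of false detection of outliers. For predictable regressors and a bounded error density, the refitted slopes are strongly consistent if
$$\limsup_{n\to\infty}\frac{\log\Lambda_n}{\log\lambda_n\,\log\log\log\lambda_n}<\frac{1}{(d-1)\,|\log(1-\gamma)|}.$$
The constant is sharp when $d\ge2$ and the errors can exceed the cut-off on both sides. For any larger bound there is a design where least squares converges at nearly the rate $n^{-1/2}$, while the refitted slopes are inconsistent. Thus the Lai–Wei theorem does not survive outlier removal. For deterministic regressors and errors with all moments, $\lambda_n\to\infty$ guarantees strong consistency of the slopes, uniformly over cut-offs bounded away from zero, if and only if the error distribution is multiplicatively Lipschitz away from the origin.

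**Keywords:** 1-step Huber skip, Gauge, Lai–Wei condition, Predictable regressors, Strong consistency.

**JEL classification:** C13, C22

## 1 Introduction

We study whether removing outliers from a clean sample can turn a consistent regression estimator into an inconsistent one. The procedure is to fit by least squares, delete the observations whose residuals exceed a cut-off, and fit again. Its asymptotic theory is developed in Ruppert and Carroll (1980), Welsh and Ronchetti (2002), Johansen and Nielsen (2016) and Jiao and Nielsen (2017), and for instrumental variables in Jiao (2026).

The closest work is Berenguer-Rico, Johansen and Nielsen (2019), henceforth BJN. They show that the refitted slopes are weakly consistent in a model with intercept, even for asymmetric errors. They require two Lipschitz conditions on the error distribution. They also require a deterministic normalization under which the Gram matrix has a positive definite limit and the regressors have bounded average fourth moments.

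Least squares needs no such normalization. Let $\lambda_n$ and $\Lambda_n$ be the smallest and largest eigenvalues of the Gram matrix. For deterministic regressors, $\lambda_n\to\infty$ gives strong consistency (Lai, Robbins and Wei, 1979). For predictable regressors and errors with more than two moments, it suffices to add $\log\Lambda_n=\mathrm{o}(\lambda_n)$ (Lai and Wei, 1982). We ask whether these two theorems survive outlier removal.

First, the Lai–Wei theorem does not. Deleting an arbitrarily small fraction of a sample with normal errors can destroy consistency, even when $\lambda_n$ is of order $n$ and $\Lambda_n$ grows barely faster than a polynomial. The reason is that feedback can place nearly all information about one direction in the observations that will be deleted. For errors with bounded density, the condition displayed in the abstract prevents this. For $d\ge2$ and errors that can exceed the cut-off on both sides, its constant cannot be increased.

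Second, for errors with all moments, the Lai–Robbins–Wei theorem survives uniformly in the cut-off exactly when the multiplicative Lipschitz condition of BJN holds away from the origin. No condition on leverage is needed.

There are two related results for other estimators. Yohai and Maronna (1979) obtain weak consistency of monotone M-estimators from $\lambda_n\to\infty$ for deterministic regressors. Chen, Qian, Rakhlin and Zhivotovskiy (2026) show that two unrestricted predictable regressors, unlike one, can make the self-normalized least squares error as large as order $n$. In our counterexample that error is at most $(\log n)^2$, and the failure is caused by the deletion alone.

The model is set up in §2. Predictable regressors are treated in §3 and deterministic regressors in §4. The longer proofs are in the Appendix.

## 2 Model and main tools

Consider the regression
$$y_i=\alpha+z_i'\beta+\varepsilon_i=x_i'\theta+\varepsilon_i,\qquad x_i=(1,z_i')'\in\mathbb R^p,\quad p=d+1\ge2.$$

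**Assumption 2.1** *There is a filtration $(\mathcal F_i)$ such that $z_i$ is $\mathcal F_{i-1}$ measurable, while $\varepsilon_i$ is $\mathcal F_i$ measurable and independent of $\mathcal F_{i-1}$. The errors have a common continuous distribution function $\mathsf F$ with mean zero and finite variance $\sigma^2$. Further, $\tau_c=\mathsf P(|\varepsilon_1|\le c)>0$ for all $c>0$.*

Let $[n]=\{1,\dots,n\}$, $S_A=\sum_{i\in A}x_ix_i'$ and $S_n=S_{[n]}$. Because of the intercept, the extreme eigenvalues of $S_n$ satisfy $\lambda_n\le n\le\Lambda_n$. With $\tilde\theta_n$ denoting the least squares estimator, put
$$u_{ni}=x_i'(\tilde\theta_n-\theta),\qquad U_n^2=\textstyle\sum_{i\le n}u_{ni}^2,\qquad A(n,c)=\{i\le n:|\varepsilon_i-u_{ni}|\le c\}.$$
The *1-step Huber-skip estimator* $\hat\theta_{n,c}=(\hat\alpha_{n,c},\hat\beta_{n,c}')'$ is the least squares estimator on $A(n,c)$. If a Gram matrix is singular, any least squares solution may be used. The cut-off $c$ is in the units of $y_i$; Remark 3.1 covers estimated scale. The population *gauge* (Hendry and Santos, 2010) is $\gamma_c=1-\tau_c$.

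Define $\mu(u,c)=\mathsf E(\varepsilon_1\mid|\varepsilon_1-u|\le c)$, with $\mu(u,c)=u$ if the condition has probability zero. Then $\mu_c=\mu(0,c)$ is the intercept bias found by BJN. When $S_A$ is invertible for $A=A(n,c)$,
$$\hat\theta_{n,c}-\theta-(\mu_c,0')'=S_A^{-1}\textstyle\sum_{i\in A}x_i(\varepsilon_i-\mu_c).\tag{2.1}$$
Up to normalization, the two sums are two-sided versions of the marked and weighted empirical distribution functions of BJN.

We use three known results.

**Lemma 2.1** (Lai and Wei, 1982, Lemma 1) *Under Assumption 2.1, $U_n^2=\mathrm O\{(\log\Lambda_n)^{1+\eta}\}$ for every $\eta>0$, almost surely on the event that $S_n$ is eventually invertible.*

**Lemma 2.2** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1) *Let $w_i$ be predictable vectors and $\eta_i$ adapted variables for a filtration $(\mathcal G_i)$, with $\mathsf E(e^{s\eta_i}\mid\mathcal G_{i-1})\le e^{s^2t^2/2}$ for all $s$. Let $V=I+\sum_{i\le n}w_iw_i'$ and $g=\sum_{i\le n}w_i\eta_i$. For $x>0$, with probability at least $1-e^{-x}$,*
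$$g'V^{-1}g\le t^2(\log\det V+2x).$$

**Lemma 2.3** (Pollard, 1990, §§4, 7) *Let $X_i$ be independent, $g_i$ real functions and $\mathcal C$ a suitably measurable Vapnik–Chervonenkis class of sets. For $\nu\ge2$,*
$$\Big\|\sup_{D\in\mathcal C}\Big|\sum_{i\le n}\{g_i(X_i)1_D(X_i)-\mathsf Eg_i(X_i)1_D(X_i)\}\Big|\Big\|_\nu\le C\Big\|\Big\{\sum_{i\le n}g_i(X_i)^2\Big\}^{1/2}\Big\|_\nu,$$
*where $C$ depends only on $\nu$ and the dimension of $\mathcal C$.*

## 3 Consistency results for predictable regressors

Write $\log_3=\log\log\log$ and define
$$\kappa=\limsup_{n\to\infty}\frac{\log\Lambda_n}{\log\lambda_n\,\log_3\lambda_n},\qquad\kappa^*(c)=\frac1{(d-1)\,|\log(1-\gamma_c)|}.$$
Here $1/0=\infty$, and $\kappa=\infty$ if $\lambda_n$ is bounded. Throughout, $L=\log n$. Since $\lambda_n\le n\le\Lambda_n$, Lemma 2.1 shows that, almost surely on $\{\kappa<\infty\}$ and for large $n$,
$$\log\Lambda_n\le L\log L,\qquad\log\lambda_n\ge L/\log L,\qquad U_n\le L.\tag{3.1}$$

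We analyze the denominator and the numerator of (2.1) separately. The first result bounds the information about the slopes that survives random deletion.

**Theorem 3.1** *Let $z_i$ be $\mathcal F_{i-1}$ measurable. Let $\delta_i\in\{0,1\}$ be $\mathcal F_i$ measurable and independent of $\mathcal F_{i-1}$, with $\mathsf P(\delta_i=1)=q\in(0,1)$. Put $T_n=\sum_{i\le n}\delta_ix_ix_i'$ and*
$$\rho_n=\min\{v_0^2+v'T_nv:\ v=(v_0,w')',\ |w|=1\}.$$
*Let $0<a<1$. Almost surely on $\{\kappa<\infty,\ (d-1)\kappa\log(1/q)<1\}$, we have $\log\rho_n\ge(\log n)^a$ for all large $n$.*

For the numerator, let $g=\sum_{i\in A}x_i\xi_i$ and define
$$\Psi(A,\xi)=g'(I+S_A)^{-1}g=\sup_v\Big[\sum_{i\in A}\{2\xi_ix_i'v-(x_i'v)^2\}-|v|^2\Big].\tag{3.2}$$
We assume that $\mathsf F$ has a bounded density, which is the additive Lipschitz condition of BJN.

**Theorem 3.2** *Let Assumption 2.1 hold, let $\mathsf F$ have a bounded density and let $c_0>0$. Almost surely on $\{\kappa<\infty\}$,*
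$$\sup_{c_0\le c\le L}\Psi\{A(n,c),\varepsilon-\mu_c\}=\mathrm O(L^4).$$

Together these give the main consistency result.

**Theorem 3.3** ***Strong consistency.*** *Let Assumption 2.1 hold and let $\mathsf F$ have a bounded density. Fix $c_0>0$ and $0<a<1$. Almost surely on $\{\kappa<\kappa^*(c_0)\}$, for all large $n$,*
$$\sup_{c_0\le c\le\log n}|\hat\beta_{n,c}-\beta|\le\exp\{-(\log n)^a\}.$$

**Proof of Theorem 3.3.** Since $\mathsf F$ is continuous, $\{\kappa<\kappa^*(c_0)\}$ is covered by countably many events of the form in Theorem 3.1, with $\delta_i=1_{(|\varepsilon_i|\le c')}$, $c'<c_0$ and $q=\tau_{c'}<1$. Work on one of them. Choose $a_1\in(a^{1/2},1)$ and $m=\lceil\exp(L^{a_1})\rceil$. By (3.1),
$$\max_{i\le m}u_{ni}^2\le\Lambda_mU_n^2/\lambda_n\to0.$$
Hence, for large $n$, $S_{A(n,c)}\succeq T_m$ for all $c\ge c_0$. Theorem 3.1 gives $\log\rho_m\ge L^{a_1^2}$.

Next, $T_m\succeq I$ eventually. Otherwise there are unit vectors $v_m$ with $v_m'T_mv_m<1$ along a subsequence. Their slope parts satisfy $\rho_m|w_m|^2\le2$ and so vanish. For each fixed $k$ this gives $\sum_{i\le k}\delta_i=\lim v_m'T_kv_m\le1$, which has probability zero.

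Let $\hat b$ be the left side of (2.1). Since $S_A\succeq T_m\succeq I$, Theorem 3.2 gives, uniformly in $c$,
$$\rho_m|\hat\beta_{n,c}-\beta|^2\le2\hat b'S_A\hat b\le4\Psi(A,\varepsilon-\mu_c)=\mathrm O(L^4).$$
The result follows because $a_1^2>a$. ∎

Neither the triple logarithm nor the constant can be improved.

**Theorem 3.4** ***Sharpness.*** *Let $d\ge2$ and $c>0$. Let the errors be as in Assumption 2.1, with $\mathsf F(-c)>0$ and $\mathsf F(c)<1$. For every $\bar\kappa>\kappa^*(c)$ there are regressors $z_i$, each a function of $\varepsilon_1,\dots,\varepsilon_{i-1}$, such that*

*(i) almost surely, $\liminf\lambda_n/n>0$, $\kappa\le\bar\kappa$ and $\tilde\theta_n-\theta=\mathrm O(n^{-1/2}\log n)$;*

*(ii) for any cut-offs $c_n\to c$ almost surely, $\limsup|\hat\beta_{n,c_n}-\beta|>0$ almost surely, and $\hat\beta_{n,c_n}$ does not converge to $\beta$ in probability.*

**Remark 3.1** On $\{\kappa<\infty\}$ the residual variance $\tilde\sigma_n^2=n^{-1}(\sum_{i\le n}\varepsilon_i^2-U_n^2)$ converges to $\sigma^2$. Since $\kappa^*$ is continuous, Theorems 3.3 and 3.4 cover the usual cut-off $\tilde\sigma_nc$, with critical value $\kappa^*(\sigma c)$. For $d=2$, a gauge of 1% gives about 99.5 and a gauge of 5% gives about 19.5.

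**Remark 3.2** In Theorem 3.4, at most $L^2/\eta^2$ residuals differ from the errors by more than $\eta$, for large $n$. The residual empirical distribution function and the empirical gauge are therefore consistent, and their limits give no sign of the failure.

**Remark 3.3** Informally, the triple logarithm arises as follows. To hide information of size $H^2$ in a deleted observation, a design must risk that the observation is retained. Each time this happens, the design can recover only by enlarging the Gram determinant by a factor of about $H^2$. This cost can be spread over $d-1$ eigenvalues. Reaching the level $\lambda_n$ takes about $\log\log\lambda_n$ rounds, and the longest run of retentions in that many rounds is about $\log_3\lambda_n/|\log(1-\gamma_c)|$.

**Example 3.1** If eventually $\lambda_n\ge n^\eta$ and $|z_n|\le n^{1/\eta}$ for some $\eta>0$, then $\kappa=0$ and Theorem 3.3 applies to every $c_0$. This includes stationary ergodic predictable regressors that have a moment of some positive order and are not confined to an affine hyperplane.

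## 4 Consistency results for deterministic regressors

BJN call $\mathsf F$ multiplicatively Lipschitz if $|\mathsf F(x+xa)-\mathsf F(x)|\le C|a|$ for all $x$ and all small $a$. Equivalently, $\mathsf F$ has a density $\mathsf f$ off the origin with $|x|\mathsf f(x)$ bounded. We use a slightly weaker form.

**Definition 4.1** *$\mathsf F$ is **multiplicatively Lipschitz away from the origin** if, for each $c_0>0$, it has a density $\mathsf f$ on $\{|x|\ge c_0\}$ with $|x|\mathsf f(x)$ bounded there.*

**Theorem 4.1** *Let Assumption 2.1 hold and let the errors have moments of all orders. The following are equivalent.*

*(a) $\mathsf F$ is multiplicatively Lipschitz away from the origin.*

*(b) For every $d$, every deterministic design with $\lambda_n\to\infty$ and every $c_0>0$, we have $\sup_{c\ge c_0}|\hat\beta_{n,c}-\beta|\to0$ almost surely.*

*(c) Statement (b) holds with convergence in probability.*

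*Under (a), the designs in (b) also satisfy $\sup_{c\ge c_0}|\hat\alpha_{n,c}-\alpha-\mu_c|\to0$ almost surely.*

As in Lai, Robbins and Wei (1979), the proof of sufficiency uses induction on the number of regressors. The new difficulty is that the retained set changes with $n$ and $c$, and that $S_A$ need not be comparable with $S_n$. Lemma A.1 shows that $S_A$ is comparable with a member of a short deterministic list of matrices. Lemma A.2 turns this into a maximal inequality.

## 5 Concluding remarks

Under the stated conditions on the errors, outlier removal needs no extra design condition when the regressors are deterministic. When they are predictable and $d\ge2$, it needs a growth restriction far stronger than that of Lai and Wei, with a critical constant determined by the gauge.

The threshold is sharp over designs: a particular design with $\kappa>\kappa^*$ may still give consistency. We have not treated the boundary $\kappa=\kappa^*$ or the minimal moment condition in Theorem 4.1. BJN also allow triangular arrays and other initial estimators, so their theorem is not contained in ours.

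## A Appendix

The letter $C$ denotes a finite constant whose value may change.

### A.1 Proofs for predictable regressors

**Proof of Theorem 3.1.** The event in the theorem is covered by countably many events
$$\Omega_0=\{\lambda_j\ge16\text{ and }\log\Lambda_j\le\bar\kappa\log\lambda_j\log_3\lambda_j\text{ for all }j\ge n_0\},$$
with $\bar\kappa>0$ and $\vartheta=(d-1)\bar\kappa\log(1/q)<1$. Fix one of them. Choose $\epsilon>0$ with $(1+2\epsilon)\vartheta<1$ and $1-2\epsilon>a$. For an integer $M$, put
$$n=\lfloor\exp(e^M)\rfloor,\qquad\log R=e^{(1-2\epsilon)M},\qquad\log H_0=e^{(1-\epsilon)M},\qquad\omega=\bar\kappa\log M.$$
Since $\rho_n$ is nondecreasing, it suffices by Borel–Cantelli to show that $\mathsf P(\Omega_0,\rho_n\le R)$ is summable in $M$. Below, $M$ exceeds a deterministic constant. On $\Omega_0$,
$$\log j\le\log\Lambda_j\le\omega\log\lambda_j\le\omega\log j\qquad(n_0\le j\le n).\tag{A.1}$$

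1\. *Predictable leverages.* Let $V_j=\operatorname{diag}(1,RI_d)+T_j$ and $g_i=x_i'V_{i-1}^{-1}x_i$. Then $g_i$ is $\mathcal F_{i-1}$ measurable, $g_i\le\Lambda_i$ and $\det V_i=(1+\delta_ig_i)\det V_{i-1}$. With $\bar g_i=\min(g_i,1)$ we get
$$\textstyle\sum_{i\le n}\delta_i\bar g_i\le2\log(\det V_n/\det V_0)\le2p\log(1+\Lambda_n).$$
Further, $\mathsf E(e^{-\delta_i\bar g_i}\mid\mathcal F_{i-1})\le e^{-q\bar g_i/2}$. Hence $\sum_{i\le n}(q/2-\delta_i)\bar g_i\le M$ except with probability $e^{-M}$. On $\Omega_0$, these bounds give $\sum_{i\le n}\bar g_i\le C\omega e^M\le R$. It remains to bound the probability of
$$E_M=\Omega_0\cap\{\rho_n\le R\}\cap\{\textstyle\sum_{i\le n}\bar g_i\le R\}.$$

2\. *Growth of $\lambda_j$ requires a large deleted leverage.* On $E_M$ there is $v=(v_0,w')'$ with $|w|=1$, $v'T_nv\le R$ and $v'V_nv\le2R$. By Cauchy–Schwarz, $(v'x_i)^2\le2Rg_i$ for $i\le n$. Suppose $H\ge H_0$, $n_0\le j\le n$, and $g_i\le H$ for all $i\le j$ with $\delta_i=0$. Then $g_i\le H\bar g_i$ for those $i$, so $\lambda_j\le v'S_jv\le3R^2H$. By (A.1),
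$$\log j\le\log\Lambda_j\le(1+\epsilon)\omega\log H.\tag{A.2}$$

3\. *Large retained leverages increase $\Lambda_j$.* Let $C_j$ be the Schur complement defined by $w'C_jw=\min_{v_0}v'V_jv$. It is nondecreasing in $j$, with $C_0=RI_d$ and $\det C_j=\det V_j/(V_j)_{11}$. The entry $(V_j)_{11}$ at most doubles in one step. On $E_M$ and for $j\le n$, the smallest eigenvalue of $C_j$ is at most $2R$, and the others are at most $R+\Lambda_j$. Therefore
$$\textstyle\sum_{i\le j}\delta_i\log^+(g_i/2)\le\log(\det C_j/\det C_0)\le\log2+(d-1)\log(1+\Lambda_j).\tag{A.3}$$

4\. *Records.* Put $t_0=0$ and
$$t_{k+1}=\inf\{i>t_k:g_i>H_k,\ \delta_i=0\},\qquad H_{k+1}=g_{t_{k+1}}.$$
Let $N_k$ count the indices $t_k<i<t_{k+1}$ with $g_i>H_k$. All of these have $\delta_i=1$. On $E_M$ we have $t_1>n_0$, because $\Lambda_{n_0}<H_0$. If $t_k\le n$, then (A.2) applies with $H=H_k$ and $j=\min(t_{k+1}-1,n)$.

If $t_{k+1}\le n$, then (A.1)–(A.3) give
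$$N_k<r:=\lceil(1+2\epsilon)(d-1)\omega\rceil+1,\qquad\log H_{k+1}\le\omega\log t_{k+1}\le3\omega^2\log H_k.$$
For the index $k$ with $t_k\le n<t_{k+1}$, we then get from (A.2) that
$$e^M/2\le\log n\le2\omega(3\omega^2)^ke^{(1-\epsilon)M}.$$
This forces $k\ge K:=\lceil M/\log M\rceil$. Thus, on $E_M$, we have $t_{k+1}<\infty$ and $N_k<r$ for all $k<K$.

5\. *Probability of $E_M$.* The event $\{t_{k+1}<\infty,N_k<r\}$ requires $\delta_i=0$ at one of the first $r$ indices $i>t_k$ with $g_i>H_k$. These indices are selected predictably, so the event has probability at most $1-q^r$ given $\mathcal F_{t_k}$. Hence
$$\mathsf P(E_M)\le(1-q^r)^K\le\exp\{-q^2M^{1-(1+2\epsilon)\vartheta}/\log M\},$$
which is summable. ∎

**Proof of Theorem 3.2.** By (3.2), $\Psi^{1/2}$ is a seminorm in $\xi$, and
$$\Psi(A,\xi)\le\Psi(A',\xi)+\textstyle\sum_{i\in A\setminus A'}\xi_i^2\qquad(A'\subset A).\tag{A.4}$$

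1\. *A grid.* Let $b$ range over a net of the unit ball of $\mathbb R^p$ with mesh $n^{-1}\exp(-L\log L)$. Let $t$ range over the multiples of $1/n$ in $[c_0/2,L]$. For large $n$, at most $\exp(L^2)$ pairs are needed. For each pair put
$$A'=\{i\le n:|\varepsilon_i-x_i'b|\le t\},\qquad\eta_i=1_{(i\in A')}\{\varepsilon_i-\mu(x_i'b,t)\}.$$
Given $\mathcal G_{i-1}=\mathcal F_{i-1}\vee\sigma(1_{(i\in A')})$, the variable $\eta_i$ has mean zero and lies in an interval of length $2t$. By Hoeffding's lemma, Lemma 2.2 applies with $w_i=1_{(i\in A')}x_i$. Except with probability $\exp(-2L^2)$,
$$\Psi(A',\eta)\le L^2\{p\log(1+\Lambda_n)+4L^2\}.$$
Each event $t<|\varepsilon_i-x_i'b|\le t+3/n$ has conditional probability at most $C/n$. The number of these events for $i\le n$ has a bounded exponential moment, so it is at most $2L^2$ except with probability $C\exp(-2L^2)$. By Borel–Cantelli, both bounds eventually hold for all pairs.

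2\. *Truncated means.* For $c,t\in[c_0/2,L]$ and $h=|u|+|t-c|$,
$$|\mu(u,t)-\mu_c|\le CLh.\tag{A.5}$$
Indeed, when $h$ is below a small constant, $[u-t,u+t]$ has mass at least $\tau_{c_0/2}/2$. It differs from $[-c,c]$ by a set of mass at most $Ch$, on which $|y-\mu_c|\le3L$. For larger $h$, the left side of (A.5) is at most $|u|+2L$.

3\. *Approximation.* By (3.1), eventually $|\tilde\theta_n-\theta|\le1$, and some grid point $b$ satisfies $\max_{i\le n}|x_i'b-u_{ni}|\le1/n$. Given $c$, choose a grid value $t\in[c-2/n,c-1/n]$. Then $A'\subset A(n,c)$. By item 1, the difference has at most $2L^2$ elements, and on it $|\varepsilon_i-\mu_c|\le2c+U_n\le3L$. By (A.5),
$$\textstyle\sum_{i\le n}\{\mu(x_i'b,t)-\mu_c\}^2\le CL^2(U_n^2+1/n)=\mathrm O(L^4).$$
Now combine item 1, (A.4) and the triangle inequality. ∎

**Proof of Theorem 3.4.** Choose $c_1>c$ and $s>1$ such that $\mathsf F(-c_1)>0$, $\mathsf F(c_1)<1$ and, with $q=\tau_{c_1}$,
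$$s/\{(d-1)\log(1/q)\}\le\bar\kappa.$$
Call an error *large* if $|\varepsilon_i|>c_1$. Put $H_k=\exp(s^k)$ and $n_k=\lceil H_k^2\rceil$. Let $e_1,\dots,e_d$ be the unit vectors of $\mathbb R^d$. All orders of magnitude below hold almost surely.

1\. *The design.* For each $l=1,\dots,d-1$, keep a state $(M_l,t_l)$, initially $(1,0)$. In round 0, use $z_i=e_d$ up to the first time $i_0$ with $|\varepsilon_{i_0}|<c$. Round $k\ge1$ has four stages.

(a) Multiply every $M_l$ by $H_k^2$.

(b) Run trials, cycling through $l=1,\dots,d-1$ and starting with $l=1$. In a trial, put $t^*=t_l+2^{-k}/M_l$, then multiply $M_l$ by $2^kH_k$, and use the *probe* $z=M_l(e_l+t^*e_d)$. The first trial of the round uses its probe for two consecutive observations, and later trials use theirs once. If all errors in the trial are large, it *succeeds*: keep $t_l$ and go to (c). Otherwise it *fails*: replace $t_l$ by $t^*$ and run the next trial.

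(c) Use each *anchor* $a_l=M_l(e_l+t_le_d)$ for one observation.

(d) Use $z_i=0$ up to time $n_k$, if that time has not passed.

The successful probe equals $a_l+H_ke_d$. The numbers $N_k$ of trials are i.i.d., with $\mathsf P(N_k>r+1)\le q^r$. Thus $N_k=\mathrm O(\log k)$, rounds $0,\dots,k$ contain $\mathrm O(k^2)$ nonzero regressors, and round $k$ ends at $n_k$ for large $k$.

2\. *A nearly orthogonal direction.* Each trial at least doubles $M_l$. So, after a state $(M,t)$ in round $j$, all later increments of $t_l$ sum to at most $2^{1-j}/M$. In particular $t_l$ and $t^*$ stay in $[0,1]$. With $t_l$ evaluated at the end of round $k$, let
$$v_k=e_d-\textstyle\sum_lt_le_l,\qquad\zeta_{ik}=v_k'z_i.$$
Then $\zeta_{ik}$ has a limit $\zeta_i$ as $k\to\infty$, and $\zeta_{ik}=1$ in round 0. For an observation in round $j$, with $1\le j\le k$,
$$|\zeta_{ik}|\le2^{1-j}\ \text{ for anchors and failed probes},\qquad|\zeta_{ik}|\le H_j\ \text{ for successful probes}.\tag{A.6}$$

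3\. *The smallest eigenvalue.* The anchors and the successful probe of round $k$ satisfy $\sum(w'z)^2\ge H_k^2|w|^2/C$. Indeed, $H_kw_d$ is a difference of two of the values $w'z$, while $w'a_l=M_l(w_l+t_lw_d)$ with $M_l\ge H_k$. Between the ends of stage (c) in rounds $k$ and $k+1$, for large $k$, we have $n\le2H_k^2$ and at least half of the $z_i$ are zero. So, for $v=(v_0,w')'$,
$$v'S_nv\ge(n/2-d)v_0^2+H_k^2|w|^2/(2C).$$
Hence $\liminf\lambda_n/n>0$.

4\. *The largest eigenvalue.* At the end of round $k$, $\log M_l\le\sum_{j\le k}\{3+N_j/(d-1)\}(s^j+j)$. With $W_k=\sum_{j\le k}s^{j-k}N_j$, we get for $n_{k-1}<n\le n_k$ that
$$\log\Lambda_n\le\frac{2s^kW_k}{d-1}+\mathrm O(s^k),\qquad\log\lambda_n\log_3\lambda_n\ge\{2+\mathrm o(1)\}s^{k-1}\log k.$$
For $0<t<\log(1/q)$, Jensen's inequality gives $\mathsf Ee^{tW_k}\le(\mathsf Ee^{tN_1})^{s/(s-1)}<\infty$. By Borel–Cantelli, $\limsup W_k/\log k\le1/\log(1/q)$. Hence $\kappa\le\bar\kappa$, and (3.1) completes the proof of (i).

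5\. *The retained set.* Call a round *good* if its first two errors are above $c_1$ and below $-c_1$, respectively. Rounds are good independently, with probability $\pi=\mathsf F(-c_1)\{1-\mathsf F(c_1)\}>0$. Let $k\to\infty$ along good rounds, with $n=n_k$ and $A=A(n,c_n)$.

The nonzero regressors of round $k$ are the anchors and two copies of $a_1+H_ke_d$. Call these *new*; they give a basis of $\mathbb R^d$. Call the earlier nonzero regressors *old*. Each old regressor has the form
$$z_i=r_ia_l+\zeta_{ik}e_d,\qquad0\le r_i\le H_k^{-2}.\tag{A.7}$$
By (A.6), its coordinates in the new basis are bounded by $\eta_k=2H_{k-1}/H_k$.

By (3.1), $U_n=\mathrm O(s^k)$, while $\tilde\alpha_n\to\alpha$ and $\eta_ks^k\to0$. Hence $u_{ni}\to0$ uniformly over old and zero regressors. The errors at nonzero regressors are selected predictably and form an i.i.d. sequence, so the absolute old residuals sum to $\mathrm O(k^2)$.

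Write the normal equations $\sum z_i(\varepsilon_i-u_{ni})=0$ in the new basis. They show that the residual of each new anchor, and the sum of the two new probe residuals, are $\mathrm O(\eta_kk^2)=\mathrm o(1)$. The two probe residuals differ by more than $2c_1$, so both eventually exceed $c_n$ in absolute value.

Thus, for large good $k$, the set $A$ contains $i_0$ and the new anchors. It contains neither new probe and no old observation with a large error. In particular it contains no successful probe. For each fixed $i$, $1_{(i\in A)}\to\delta_i:=1_{(|\varepsilon_i|\le c)}$.

6\. *The refit.* Put $\hat w=\hat\beta_{n,c_n}-\beta$. The refitted residuals satisfy $\sum_A\hat\varepsilon_i^2\le\sum_{i\le n}\varepsilon_i^2=\mathrm O(n)$. Those at nonzero regressors therefore sum to $\mathrm O(kn^{1/2})=\mathrm o(n)$. The normal equation for the intercept, the strong law and continuity of $\mathsf F$ then give $\hat\alpha_{n,c_n}-\alpha\to\mu_c$.

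The new anchors belong to $A$, so $a_l'\hat w=\mathrm O(n^{1/2})=\mathrm O(H_k)$. By (A.7), $z_i'\hat w=\zeta_{ik}\hat w_d+\mathrm o(1)$ uniformly over old regressors. Only old observations contribute to the normal equation $\sum_A\zeta_{ik}\hat\varepsilon_i=0$, since $v_k'a_l=0$. Hence
$$\hat w_d=\frac{\sum_A\zeta_{ik}\{\varepsilon_i-\mu_c+\mathrm o(1)\}}{\sum_A\zeta_{ik}^2}\to\Xi:=\frac{\sum_i\delta_i\zeta_i(\varepsilon_i-\mu_c)}{\sum_i\delta_i\zeta_i^2}.$$
Here the denominators are at least one, and dominated convergence applies by (A.6) and $\sum_j(N_j+d)2^{1-j}<\infty$.

Given $i_0$ and all other errors, the design and the $\delta_i$ are fixed, while $\varepsilon_{i_0}$ has a continuous distribution and $\delta_{i_0}\zeta_{i_0}=1$. So $\Xi\ne0$ almost surely, which proves the first part of (ii). Finally, choose $\eta>0$ with $\mathsf P(|\Xi|\le2\eta)\le\pi/2$. Round $k$ is good with probability $\pi$, so $\liminf_k\mathsf P(|\hat\beta_{n_k,c_{n_k}}-\beta|>\eta)\ge\pi/2$. ∎

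### A.2 Auxiliary results for deterministic regressors

Write $Y\prec y$ if $\|Y\|_\nu\le C_\nu y$ for every finite $\nu$, with $C_\nu$ independent of the deterministic times, vectors and designs that index $Y$. Suppose $K\prec1$ is a positive integer and $Y_{kj}\prec1$ for $j\le Ck^C$. Then
$$K^C\max_j|Y_{Kj}|\prec1,\tag{A.8}$$
because the left side is at most $K^{2C+2}\sum_{k,j}k^{-C-2}|Y_{kj}|$.

A *scheme* is a random family of triples $(n,A,\xi)$, with $A\subset[n]$ and $\xi\in\mathbb R^n$, satisfying (S1) and (S2) below. We write $A_m=A\cap[m]$, and $\sup_{n\ge m}$ ranges over all triples with $n\ge m$.

(S1) For deterministic $h\in\mathbb R^m$, $\sup_{n\ge m}|\sum_{A_m}h_i\xi_i|\prec|h|$.

(S2) There is $\pi\in(0,1]$ with the following property. Let $B_1,B_2,\ldots\subset[m]$ be deterministic, disjoint, possibly empty sets of size at most $p$. Then there is an integer $K\prec1$ such that, for all triples with $n\ge m$ and all $j\ge K$, at least $\pi j$ of $B_1,\dots,B_j$ are contained in $A$.

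Fix a scheme. Let $w_i\in\mathbb R^r$, $r\le p$, be any deterministic vectors, and put $W_A=\sum_Aw_iw_i'$.

**Lemma A.1** *For each $m$ there are deterministic families $\mathcal Q_k$ of at most $(pk+1)^p$ positive semidefinite matrices, and variables $K,Y\prec1$ with $K$ a positive integer, such that for all triples with $n\ge m$ and all $v$:*

*(a) $\sum_{i\le m}\min\{(w_i'v)^2,1\}\le Cv'W_{A_m}v+pK$;*

*(b) $C^{-1}Q\preceq W_{A_m}\preceq CKQ$ for some $Q\in\mathcal Q_K$;*

*(c) $|\sum_{A_m}\xi_iw_i'v|\le Y(v'W_{A_m}v)^{1/2}$.*

**Proof of Lemma A.1.** A finite set of vectors contains a basis of its span with maximal volume. All its members have coordinates bounded by one in this basis; see Awerbuch and Kleinberg (2008). If $B$ indexes the basis, then $w_iw_i'\preceq pW_B$ for every member.

Let $B_1$ index such a basis for $[m]$, let $B_2$ index one for the remaining vectors, and so on. Then $W_{B_j}\preceq p^2W_{B_l}$ for $l\le j$. Put $D_k=B_1\cup\dots\cup B_k$, and take $K\ge1/\pi$ from (S2). For $j>K$, assign to $B_j$ the $\lfloor\pi j\rfloor$th of the sets contained in $A$. That set has index at most $j$, and no set is assigned more than $1+1/\pi$ times. Summing gives
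$$W_{[m]\setminus D_K}\preceq CW_{A_m}.\tag{A.9}$$
Since $|D_K|\le pK$, this proves (a).

Let $\mathcal Q_k$ consist of the matrices $W_{[m]\setminus D_k}+W_B$ with $B\subset D_k$ and $|B|\le p$. Taking $B$ to be a maximal volume basis for $A\cap D_K$ and using (A.9) proves (b).

For (c), set $h_i=0$ on $D_K\setminus A$ and $h_i=w_i'v$ elsewhere in $[m]$. By (A.9), $|h|^2\le Cv'W_{A_m}v$. When $K=k$, the vector $h$ lies in a deterministic space of dimension at most $p+pk$, spanned by the columns of the design and the unit vectors indexed by $D_k$. Apply (S1) to an orthonormal basis of each such space and use (A.8). ∎

**Lemma A.2** *Let $\hat b$ be any least squares coefficient of $\xi$ on $w$ over $A$. Then*
$$Z(m,w):=\sup_{n\ge m}(\hat b'W_{A_m}\hat b)^{1/2}\prec1.$$

**Proof of Lemma A.2.** We use induction on $r$, the case $r=0$ being trivial.

1\. *Intervals where one direction grows little.* Fix $N\ge m$ and $v$, put $h_i=w_i'v$, and suppose $\sum_{m<i\le N}h_i^2\le1$. We claim that
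$$\sup\{(\hat b'W_{A_m}\hat b)^{1/2}:m\le n\le N,\ v'W_{A_m}v\ge1\}\prec1.\tag{A.10}$$

Fix $Q\in\mathcal Q_k$ with $s^2=v'Qv>0$. Let the $r-1$ columns of $\Gamma$ span $\{b:b'Qv=0\}$, and put $\bar w_i=\Gamma'w_i$. Let $\phi_i$ be the fitted values of $\xi$ on $\bar w$ over $A$. For a deterministic interval $J$, (S1), Cauchy–Schwarz and the induction hypothesis give
$$\sup_{n\ge\max J}\Big|\sum_{A\cap J}h_i(\xi_i-\phi_i)\Big|\prec\Big(\sum_Jh_i^2\Big)^{1/2}.$$

We now bisect, as in Móricz (1976). Choose $j\in(m,N]$ such that each of $(m,j)$ and $(j,N]$ carries at most half of the mass $\sum h_i^2$. Record $(m,j]$ and repeat on both sides. At depth $t\ge0$, at most $2^t$ intervals are recorded, each of mass at most $2^{-t}$. Every $(m,n]$ with $n\le N$ is a disjoint union of recorded intervals, at most one from each depth. Since $\sum_t2^{t/\nu-t/2}<\infty$ for $\nu>2$,
$$G:=\sup_{m\le n\le N}\Big|\sum_{A\cap(m,n]}h_i(\xi_i-\phi_i)\Big|\prec1.$$

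Take a triple in (A.10), and let $Q$ be its matrix from Lemma A.1(b). Then $1\le v'W_{A_m}v\le CKs^2$. The residual vector $h^\perp$ of $h$ on $\bar w$ over $A$ satisfies $|h^\perp|^2\ge s^2/C$, because $W_A\succeq Q/C$ and $\Gamma'Qv=0$. The fitted vector of $\xi$ on $w$ is
$$\phi+h^\perp|h^\perp|^{-2}\textstyle\sum_Ah_i(\xi_i-\phi_i).$$
Split the last sum at $m$ and apply Lemma A.1(c) to get
$$(\hat b'W_{A_m}\hat b)^{1/2}\le CK^{1/2}\{Y+Z(m,\bar w)+G\}.$$
Applying (A.8) to the choice of $Q$ proves (A.10).

2\. *One linear functional.* For deterministic $a\ne0$, we claim that
$$\sup\{|a'\hat b|:n\ge m,\ aa'\preceq W_{A_m}\}\prec1.\tag{A.11}$$
By monotone convergence, we may restrict $n$ to a finite range. Define the nondecreasing function
$$\mathcal I(n)=\inf_{a'v=1}\textstyle\sum_{i\le n}\min\{(w_i'v)^2,1\}.$$
Let epoch $j\ge0$ consist of the $n\ge m$ with $2^j\le1+\mathcal I(n)<2^{j+1}$. For a nonempty epoch, choose $v$ with $a'v=1$ for which the sum above is less than $2^{j+1}$ at the last time of the epoch. Cut the epoch greedily into intervals $[m',N']$ with $\sum_{m'<i\le N'}(w_i'v)^2\le1$. Each cut uses at least one unit of the truncated sum, so there are at most $2^{j+1}+1$ intervals.

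Consider a triple in (A.11) with $n\in[m',N']$. Since $v'W_{A_{m'}}v\ge(a'v)^2=1$, item 1 bounds $(\hat b'W_{A_{m'}}\hat b)^{1/2}$ by some $Z'\prec1$. Let $K'$ be the variable of Lemma A.1 at time $m'$. For every $b$ with $a'b=1$ we have $b'W_{A_{m'}}b\ge1$, so Lemma A.1(a) gives
$$2^j\le1+pK'+Cb'W_{A_{m'}}b\le CK'b'W_{A_{m'}}b.$$
By homogeneity, $|a'\hat b|\le(CK')^{1/2}2^{-j/2}Z'$. The $L^\nu$ norm of the supremum in (A.11) is thus at most $C\sum_j2^{j/\nu-j/2}$, which is finite for $\nu>2$.

3\. *Conclusion.* With $C$ as in Lemma A.1(b), write each $Q\in\mathcal Q_k$ as $C\sum_{l\le r}a_la_l'$. For the matrix $Q$ belonging to a triple, $a_la_l'\preceq W_{A_m}$ and $\hat b'W_{A_m}\hat b\le C^2K\sum_l(a_l'\hat b)^2$. Apply (A.11) and (A.8). ∎

### A.3 Proof of the result for deterministic regressors

**Proof of Theorem 4.1.** Clearly (b) implies (c). Items 1–4 show that (a) implies (b) and the statement about the intercept. Items 5 and 6 show that (c) implies (a).

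1\. *The initial estimator.* The triples $(n,[n],\varepsilon)$ form a scheme, by the Marcinkiewicz–Zygmund inequality. Lemma A.2 gives
$$U_m^*:=\sup_{n\ge m}\big(\textstyle\sum_{i\le m}u_{ni}^2\big)^{1/2}\prec1.$$
We next show that the triples $(n,A(n,c),\varepsilon-\mu_c)$, $c\ge c_0$, also form a scheme.

2\. *Condition (S1).* Note that $|\mu_c|\le\mathsf E|\varepsilon_1|/\tau_{c_0}$. The function $\psi(u,c)=\mathsf E(\varepsilon_1-\mu_c)1_{(|\varepsilon_1-u|\le c)}$ is bounded and vanishes at $u=0$. For $|u|\le c_0/2$, condition (a) gives
$$|\psi(u,c)|\le\mathsf E(|\varepsilon_1|+|\mu_c|)1_{(||\varepsilon_1|-c|\le|u|)}\le C|u|.$$
By boundedness this extends to all $u$, so $|\sum_{i\le m}h_i\psi(u_{ni},c)|\le C|h|U_m^*$. For the centred sum, apply Lemma 2.3 with $X_i=(x_i,\varepsilon_i)$, the sets $\{(x,y):|y-x'b|\le c\}$, and $g_i(X_i)$ equal to $h_i\varepsilon_i$ or $h_i$. This proves (S1).

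3\. *Condition (S2).* Call $B_j$ *clean* if $|\varepsilon_i|\le c_0/2$ for all $i\in B_j$. These events are independent, with probabilities at least $\pi_0=\tau_{c_0/2}^p$. By Hoeffding's inequality, the last $j$ for which fewer than $\pi_0j/2$ of the first $j$ sets are clean has an exponential tail. A clean set not contained in $A$ has an element with $|u_{ni}|>c_0/2$. There are at most $4(U_m^*/c_0)^2$ such sets, so (S2) holds with $\pi=\pi_0/4$.

4\. *Consistency.* Here $\hat b=\hat\theta_{n,c}-\theta-(\mu_c,0')'$. Fix $\eta>0$ and put
$$J_m=\inf_{|v|=\eta}\textstyle\sum_{i\le m}\min\{(x_i'v)^2,1\}.$$
Since $\lambda_n\to\infty$, the sum diverges for each $v\ne0$. By monotonicity and compactness, $J_m\to\infty$. If $|\hat b|\ge\eta$ for some $n\ge m$ and $c\ge c_0$, then Lemma A.1(a) gives $J_m\le CZ(m,x)^2+pK$. By Lemma A.2, this has probability at most $C/J_m\to0$. Hence $\sup_{c\ge c_0}|\hat b|\to0$ almost surely.

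5\. *Sensitivity of the truncated mean.* Suppose (a) fails for some $c_0$, and write $\mathsf F(J)$ for the mass of an interval $J$. For every $D>0$ there are then $x\ge c_0$ and an interval $J$ in $[x,2x]$ or $[-2x,-x]$ with $x\mathsf F(J)>D|J|$. For every $0<h\le|J|$, covering $J$ gives a subinterval $J'$ of length $h$ with $x\mathsf F(J')\ge Dh/2$.

Let $u<u'$ be close to zero and $h=u'-u$. Then $J'$ equals $[u+c,u'+c]$ or $[u-c,u'-c]$ for some $c\ge x/2$. With $q_0=\tau_{c_0/8}$, we have $|\mu(u,c)-u|\le(1-q_0/2)c$. Moving the window from $u$ to $u'$ therefore adds points at least $q_0c/4$ above $\mu(u,c)$, and removes points at least $q_0c/4$ below it. Hence
$$\mu(u',c)-\mu(u,c)\ge q_0c\,\mathsf F(J')/4\ge q_0Dh/16.$$
Since $D$ is arbitrary,
$$\sup_{c\ge c_0/2}\frac{|\mu(u',c)-\mu(u,c)|}{|u'-u|}\to\infty\qquad\text{as }u,u'\to0,\ u\ne u'.\tag{A.12}$$

6\. *A design that exposes it.* Take $d=1$. Build the design from blocks, each with $N$ values $z_i=N^{-1/2}$ and $N$ values $z_i=-N^{-1/2}$, where $N$ varies between blocks. At the end of block $k$, $S_n=\operatorname{diag}(n,2k)$, so $\lambda_n\to\infty$.

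Hold the first $k-1$ blocks fixed, let $N\to\infty$ in block $k$, and evaluate the estimators at its end. The fitted errors $u_\pm$ on the two halves of this block vanish in probability. Moreover,
$$N^{1/2}(u_+-u_-)=k^{-1}\textstyle\sum_{i\le n}z_i\varepsilon_i$$
has a continuous limit distribution. By Lemma 2.3, uniformly in $c\ge c_0/2$, the numbers $N_\pm$ retained from the two halves are at least $N/C$ with probability tending to one. The means of their errors are $\bar\varepsilon_\pm=\mu(u_\pm,c)+\mathrm O_{\mathsf P}(N^{-1/2})$, again uniformly.

The slope error $\hat\beta_{n,c}-\beta$ has denominator $\sum_A(z_i-\bar z_A)^2\le2k$ and numerator
$$\frac1{|A|}\sum_{\substack{i,j\in A\\ i<j}}(z_i-z_j)(\varepsilon_i-\varepsilon_j)=\frac{2N_+N_-}{|A|N^{1/2}}(\bar\varepsilon_+-\bar\varepsilon_-)+\mathrm O_{\mathsf P}(1).$$
The remainder collects the pairs that involve earlier blocks. By (A.12), $\sup_{c\ge c_0/2}|\hat\beta_{n,c}-\beta|\to\infty$ in probability as $N\to\infty$. Choose the block lengths successively so that this supremum exceeds one with probability at least $1/2$ at the end of every block. Then (c) fails. ∎

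## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24, 2312–2320.

Awerbuch, B. and Kleinberg, R. (2008) Online linear optimization and adaptive routing. *Journal of Computer and System Sciences* 74, 97–114.

Berenguer-Rico, V., Johansen, S. and Nielsen, B. (2019) Uniform consistency of marked and weighted empirical distributions of residuals. Discussion Paper 19-09, Department of Economics, University of Copenhagen.

Chen, F., Qian, J., Rakhlin, A. and Zhivotovskiy, N. (2026) Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628.

Hendry, D.F. and Santos, C. (2010) An automatic test of super exogeneity. In Bollerslev, T., Russell, J.R. and Watson, M.W. (eds.) *Volatility and Time Series Econometrics*, 164–193. Oxford: Oxford University Press.

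Jiao, X. (2026) A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Jiao, X. and Nielsen, B. (2017) Asymptotic analysis of iterated 1-step Huber-skip M-estimators with varying cut-offs. In *Analytical Methods in Statistics*, Springer Proceedings in Mathematics and Statistics 193.

Johansen, S. and Nielsen, B. (2016) Asymptotic theory of outlier detection algorithms for linear time series regression models (with discussion). *Scandinavian Journal of Statistics* 43, 321–381.

Lai, T.L., Robbins, H. and Wei, C.Z. (1979) Strong consistency of least squares estimates in multiple regression II. *Journal of Multivariate Analysis* 9, 343–361.

Lai, T.L. and Wei, C.Z. (1982) Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics* 10, 154–166.

Móricz, F. (1976) Moment inequalities and the strong laws of large numbers. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 35, 299–314.

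Pollard, D. (1990) *Empirical Processes: Theory and Applications.* Hayward: Institute of Mathematical Statistics.

Ruppert, D. and Carroll, R.J. (1980) Trimmed least squares estimation in the linear model. *Journal of the American Statistical Association* 75, 828–838.

Welsh, A.H. and Ronchetti, E. (2002) A journey in single steps: robust one-step M-estimation in linear regression. *Journal of Statistical Planning and Inference* 103, 287–310.

Yohai, V.J. and Maronna, R.A. (1979) Asymptotic behavior of M-estimators for the linear model. *Annals of Statistics* 7, 258–268.
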